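# Exact Counting for All Cofola Programs, with Liftability at Bounded Shape and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cofola is a declarative language for counting joint choices of sets, bags, tuples, sequences, partitions, and compositions. Wang et al. compile it to weighted first-order model counting (WFOMC). Their correctness theorem requires statically inferred size bounds and at most one sequence per connected component, and it carries no running-time guarantee. We give a new compilation that returns the exact count of every valid program, reporting $\infty$ when there are infinitely many solutions. Given a bound $w$ on the *width* of the solutions, it runs in time $N^{\alpha(s,w)}$ for a computable function $\alpha$. Here $N$ is the program length with ranges expanded and numbers in unary, and $s$ is the length when each initializer and number counts as one symbol. A partition or composition has width at most its number of parts. If its part-wise constraints mention no tuple or sequence, its width is also at most the $h$-index of the multiplicities in its source. Thus, for bounded $s$ and unary numbers, polynomial time extends to several interacting sequences, to bags with arbitrarily many distinct multiplicities, and to bounded-width partitions with arbitrarily many parts. Under standard complexity assumptions, the exponent must depend on both $s$ and $w$.

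## 1 Introduction

A counting problem usually has parameters, such as the number of people, copies, or boxes, and a solver should remain exact and efficient as they grow. Two problems show where this is difficult.

**P1.** A club has three junior and four senior runners. Four of them are selected to run two relays. In the first relay the selected juniors run consecutively, and in the second no junior hands over to a junior. How many pairs of running orders are there?

**P2.** A shop holds two copies of each of $n$ titles and $m$ copies of one further title. In how many ways can the stock be packed into $k$ identical boxes, each holding at most $b$ books and at least $t$ different titles?

Both are short programs in Cofola, the language of Wang, Pu, Zhou, Wang, and Kuželka [1]. Their main result [1, Theorem 2] states that a compiler from Cofola to symbolic WFOMC preserves counts on a *supported fragment*. In this fragment, static analysis must bound all list lengths and symbolic multiplicities, and each connected component may contain at most one sequence. The second condition is motivated by the $\#\mathrm P_1$-hardness of WFOMC with two linear orders [2, 3].

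P1 falls outside the fragment, because its two sequences share a chosen source. P2 is supported, but its encoding has one symbol for every pair of a title and a box, and the resulting polynomial can have exponentially many monomials. The bag factorization of [1] does not apply, since it treats only components made of sets and bags. The liftability statement [1, Proposition 3] bounds the size of the representation rather than the running time, and it fixes the number of parts.

We remove both conditions of the supported fragment and bound the running time of the whole computation. Once all sets and bags are fixed, we can count the completions by lists and by partitions of small width from a few sums over the entities, up to a factor that splits over the entities. It therefore suffices to have one symbol for each sum, shared by all entities whether or not they are exchangeable. No order axiom is needed.

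Our contributions are the following.

- **Count preservation for the whole language.** For every valid program we compute the number of solutions in $\mathbb N\cup\{\infty\}$, without static bounds and with any number of sequences (Theorem 1).
- **Polynomial running time.** With numbers in unary, the algorithm is polynomial for bounded shape size and width (Corollary 1). Scaled versions of P1 have width $0$. P2 has width at most $2$ for all values of its five parameters.
- **A polynomial finiteness threshold.** For bounded shape size and width, one solution beyond a size polynomial in the unary program length implies infinitely many solutions (Lemma 4). This replaces bound inference.
- **Limits of liftability.** Known hardness results imply that neither parameter can be removed from the exponent (Theorem 2). Under the Exponential Time Hypothesis (ETH), our bound $N^{O(k)}$ for a fixed shape with $k$ parts, explicitly sized replacement choices, and list-free part-wise constraints is optimal up to the constant in the exponent.

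Section 2 recalls the language. Sections 3 and 4 describe the pipeline and its encoding rules, Section 5 proves the main theorem, and Section 6 gives the lower bounds. Sections 7 and 8 discuss related work and remaining limitations. The finiteness threshold is proved in Appendix A.

## 2 Preliminaries

This section fixes notation and summarizes the semantics defined in [1].

### 2.1 Combinatorial Notation

Let $D$ be the finite set of entities named in a program. A *bag* is a function $M:D\to\mathbb N$, with size $|M|=\sum_e M(e)$. A set is a bag with values in $\{0,1\}$. Inclusion, sums, and scalar multiples of bags are pointwise. A *composition* of $M$ into $k$ parts is a list of $k$ bags with sum $M$, and a *partition* is a multiset of $k$ such bags. Parts may be empty. We write $\mathbf 1[\cdot]$ for the indicator of a condition.

### 2.2 Cofola Programs

A program declares objects of three kinds. A *collection* is a set or bag, and its declaration imposes one relation at every entity $e$.

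| Declaration | Relation at $e$ |
|---|---|
| `v = set(...)`, `v = bag(...)` | $v(e)$ is the listed multiplicity |
| `v = choose(u)` | $v(e)\le u(e)$ |
| `v = choose_replace(u)` | $v(e)\cdot\mathbf 1[u(e)=0]=0$ |
| `v = supp(u)` | $v(e)=\min(1,u(e))$ |
| `v = u1 + u2` | $v(e)=\max(u_1(e),u_2(e))$ |
| `v = u1 & u2` | $v(e)=\min(u_1(e),u_2(e))$ |
| `v = u1 - u2` | $v(e)=\max(u_1(e)-u_2(e),0)$ |
| `v = u1 ++ u2` | $v(e)=u_1(e)+u_2(e)$ |

A choice may also prescribe its size. A *term* is an expression built from collections by the last five operations.

A *list*, declared by `tuple(u)` or `sequence(u)`, contains each entity $e$ exactly $u(e)$ times. Constructors such as `choose_tuple` abbreviate a choice followed by a list. A *grouping* is declared by `compose(u, k)` or `partition(u, k)`. In all cases $u$ is called the *source*. An indexed part `C[i]` of a composition is a collection. Apart from this, no object is declared from a list or a grouping.

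Constraints are Boolean combinations of four kinds of atoms.

1. Membership, inclusion, disjointness, and equality for collections, and membership in a tuple.
2. Linear comparisons, with integer coefficients, of sizes and counts. `X.count(e)` is a multiplicity. `T.count(A)` counts the positions of a tuple that hold a member of $A$, and `T.dedup_count(A)` counts the distinct members of $A$ that occur. `Q.count(p)` counts the adjacent pairs of positions matching $p$, where `(A, A')` matches a member of $A$ followed by a member of $A'$, and `next_to(A, A')` allows either order.
3. Tests on lists. `T[i] in A` says that position $i$ exists and holds a member of $A$; `T[i] == e` is the case $A=\{e\}$. `together(A) in Q` says that the members of $A$ form at most one block. `(A < A') in Q` says that each occurrence from $A$ strictly precedes each occurrence from $A'$. `p in Q` means `Q.count(p) >= 1`.
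4. Part-wise atoms `body for part in G`, which assert the body for every part of the grouping $G$. The body is an atom of kind 1–3, possibly negated. It may use terms involving `part`, but it declares no choices, lists, or groupings.

A *solution* assigns values to all declared objects, consistently with the declarations and the constraints. We write $\#(\Pi)\in\mathbb N\cup\{\infty\}$ for the number of solutions of a program $\Pi$. All programs are assumed valid, that is, well typed and with defined references.

### 2.3 Symbolic Weighted First-Order Model Counting

WFOMC sums, over the models of a sentence, the product of the weights of their ground literals. As in [1], weights may be polynomials, and a *decoder* turns the resulting polynomial into a count.

We need only one kind of query. For each entity $e$, a unary predicate is fixed by evidence to $\{e\}$ and has positive weight $f_e$ and negative weight $1$. The query has value $\prod_{e\in D}f_e$. Its vocabulary grows with $D$, so we bound the cost of this product directly instead of invoking a theorem about fixed sentences.

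## 3 The Compilation Pipeline

We first define the parameters of a program, and then split its solutions into branches that can be encoded separately.

### 3.1 Shape, Width, and Mass

The *unary size* $N\ge2$ of a program is its length when entity ranges are expanded and numerical parameters are written in unary. Its *shape size* $s$ is its number of tokens when each initializer, name, and integer counts as one token. Changing the contents of initializers, sizes, coefficients, indices, or numbers of parts does not change $s$.

The *$h$-index* $h(M)$ of a bag is the least $h\ge0$ such that at most $h$ entities have $M(e)>h$. Thus $h(M)\le w$ if and only if at most $w$ entities have $M(e)>w$. The $h$-index is at most the largest multiplicity, and at most the number of distinct entities in the bag.

**Definition 1 (Width).** A grouping is *coupled* if the body of one of its part-wise atoms mentions a list. In a solution, a grouping with $k$ parts and source value $M$ has width $k$ if it is coupled, and width $\min(k,h(M))$ otherwise. The width of the solution is the largest width of its groupings, or $0$ if there are none.

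**Definition 2 (Mass).** The mass of a solution is the total size of its bags declared by `choose_replace`, including those hidden in abbreviations.

Let $\#_w(\Pi)$ count the solutions of width at most $w$, and let $\#_{w,B}(\Pi)$ count those that also have mass at most $B$. When the mass is at most $B$, every multiplicity in a declared collection or a part is at most

$$m=2^s(N+B). \tag{1}$$

Indeed, multiplicities are at most $N$ in initializers and at most $B$ in replacement choices. The operation `++` at most doubles the largest multiplicity, and no other declaration increases it. In particular, $\#_{w,B}(\Pi)$ is finite.

From now on, fix $w\ge1$. A quantity is *bounded* if it is at most a computable function of $s$ and $w$. It is *polynomial* if it is at most $N+B$ raised to a bounded power.

### 3.2 Preprocessing

We expand abbreviations and name every inline expression that does not involve a part variable. We turn size arguments of choices into constraints, and we declare the singleton $\{e\}$ for each entity named in a constraint. None of this changes the count.

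Call a grouping *narrow* if it has at most $w$ parts, and *wide* otherwise. If a wide grouping is coupled, then $\#_w(\Pi)=0$. We therefore assume that all wide groupings are uncoupled.

A narrow grouping $g$ with source $u_g$ and $k$ parts is replaced by collections $g_1,\dots,g_k$ satisfying $\sum_i g_i(e)=u_g(e)$. Each of its part-wise atoms becomes the conjunction of $k$ instances of the body.

For a wide grouping $g$, we introduce a collection $g_i$ only for each part that the program indexes. We also introduce a *remainder* $\rho_g$ satisfying $\rho_g(e)+\sum_i g_i(e)=u_g(e)$. The other $k_g\ge0$ parts are *anonymous*, and they form a composition or partition of $\rho_g$. Each part-wise atom becomes the conjunction of its instances at the indexed parts and one *residual atom*, which asserts the body for all anonymous parts.

We call a solution of the resulting system a *labelled solution*.

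### 3.3 Case Expansion

Let $\mathcal G$ be the product of the symmetric groups on the parts of the narrow partitions. A *branch* $(\sigma,H)$ consists of an element $\sigma\in\mathcal G$ and a set $H_g\subseteq D$ with $|H_g|\le w$ for each wide grouping $g$. It imposes two further kinds of relations at every entity $e$:

- $g_i(e)=g_{\sigma(i)}(e)$ for each part of each narrow partition $g$;
- $u_g(e)>w$ if $e\in H_g$, and $u_g(e)\le w$ otherwise, for each wide grouping $g$.

Entities in $H_g$ are *heavy* for $g$, and the others are *light*. Within the branch we also declare the singleton of each heavy entity. There are polynomially many branches, and each has a bounded set $V$ of collections. Let $Z_{\sigma,H}(B)$ count the labelled solutions of the branch that have mass at most $B$.

**Lemma 1 (Branch decomposition).**
$$\#_{w,B}(\Pi)=\frac1{|\mathcal G|}\sum_{\sigma,H}Z_{\sigma,H}(B).$$

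*Proof.* The parts of a partition are never sources, and they enter constraints only through conjunctions over all parts. Hence $\mathcal G$ acts on labelled solutions by permuting these parts, and its orbits correspond bijectively to the solutions of $\Pi$. The action preserves the mass and every source value.

A solution has width at most $w$ exactly when each set $\{e:u_g(e)>w\}$, for $g$ wide, has at most $w$ elements. In that case it is compatible with exactly one $H$. For fixed $H$, the number $Z_{\sigma,H}(B)$ counts the fixed points of $\sigma$ on a finite $\mathcal G$-set. The orbit-counting lemma gives the formula. ∎

## 4 Encoding Rules

Fix a branch and a mass bound $B$. We collect a bounded number of sums over the entities from which the branch can be counted.

### 4.1 Sets and Bags

Following [1, Section 7], the *local state* of an entity $e$ is the vector $q(e)=(v(e))_{v\in V}$. Let $\Omega_e\subseteq\mathbb N^V$ consist of the vectors that satisfy all relations imposed at $e$ in Sections 2.2, 3.2, and 3.3. A *core* is an element of $\prod_e\Omega_e$. It assigns values to all collections, without regard to the constraints.

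A function $\mathbb N^r\to\mathbb Z$ is *tame* if it is built from coordinates and bounded integer constants by a bounded number of the following operations: sum, difference, minimum, maximum, the indicator of a comparison, and multiplication by such an indicator.

Given a bounded family of tame functions, fix the outcome ($<$, $=$, or $>$) of every comparison made in evaluating them. This splits $\mathbb N^r$ into a bounded number of *cells*. Each cell is defined by boundedly many weak linear inequalities, and each function of the family is affine on each cell. All coefficients involved are bounded integers.

**Definition 3 (Statistic).** A statistic of a core is a sum $\sum_{e\in D}\psi(q(e))$, where $\psi$ is tame and non-negative.

The mass is a statistic. For terms $X$ and $A$, so are $|X|$ and
$$[X:A]=\sum_e X(e)\,\mathbf 1[A(e)>0].$$
We rewrite the following expressions in terms of these statistics. Here $T$ is a list with source $u$.

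| Expression | Rewritten form |
|---|---|
| `e in X` | $[X:\{e\}]\ge1$ |
| `X.count(e)` | $[X:\{e\}]$ |
| `X subset Y` | $\lvert X-Y\rvert=0$ |
| `X disjoint Y` | $\lvert X\,\&\,Y\rvert=0$ |
| `X == Y` | $\lvert X-Y\rvert+\lvert Y-X\rvert=0$ |
| size of `T` | $\lvert u\rvert$ |
| `e in T` | $[u:\{e\}]\ge1$ |
| `T.count(A)` | $[u:A]$ |
| `T.dedup_count(A)` | $[\mathrm{supp}(u):A]$ |

After this rewriting, the constraints depend only on statistics, residual atoms, and the *positional queries* `T[i] in A`, `together(A) in Q`, `(A < A') in Q`, and `Q.count(p)`.

### 4.2 Tuples and Sequences

Let $L$ be a list with source $u_L$, and let $A_1,\dots,A_r$ be the arguments of its positional queries. The *colour* of an entity $e$ is $(\mathbf 1[A_j(e)>0])_{j\le r}$. We write $c\in A_j$ when the $j$th bit of a colour $c$ is $1$. There are boundedly many colours, and each number
$$n_{L,c}=\sum_{e\text{ of colour }c}u_L(e)$$
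is a statistic. Replacing entities by their colours turns a value of $L$ into a word.

Let $\iota\ge1$ be the least positive integer exceeding all indices queried on $L$. The *control state* of a word $\gamma=\gamma_0\cdots\gamma_{\ell-1}$ records

- the number $\min(\ell,\iota)$;
- the first letter, the last letter, and the letters at queried indices, where these exist;
- the relation $\mathrm{Ord}=\{(\gamma_j,\gamma_i):j\le i\}$.

The *counters* of $\gamma$ are the number of occurrences of each letter $c$ and the number $t_{cc'}$ of occurrences of each adjacent pair $cc'$. The *signature* of $\gamma$ consists of its control state and its counters.

When a letter is appended, the old control state and that letter determine the new control state and the increments of the counters. For $\mathrm{Ord}$, this holds because its diagonal lists the letters already seen. Let $W_L(\xi)$ be the number of words with signature $\xi$.

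**Lemma 2 (Counting lists).** The signature determines all positional queries on $L$. For a fixed core, the number of values of $L$ with signature $\xi$ is
$$W_L(\xi)\,\frac{\prod_c n_{L,c}!}{\prod_e u_L(e)!}$$
if the letter counts of $\xi$ are $(n_{L,c})_c$, and is $0$ otherwise. The numbers $W_L(\xi)$ for words of length at most $|D|m$ can be computed in polynomial time.

*Proof.* Index tests are read from the control state. The test `(A < A')` fails exactly when $\mathrm{Ord}$ contains a pair $(c,c')$ with $c\in A'$ and $c'\in A$. A pattern count is the sum of $t_{cc'}$ over the pairs that match the pattern. The test `together(A)` is the comparison
$$\mathbf 1[\ell>0\text{ and }\gamma_0\in A]+\sum_{c\notin A,\ c'\in A}t_{cc'}\le1. \tag{2}$$

Given a word with the correct letter counts, its positions of colour $c$ can be filled in $n_{L,c}!/\prod_{e\text{ of colour }c}u_L(e)!$ ways, independently for each $c$. This proves the formula.

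Finally, there are polynomially many signatures of words of length at most $|D|m$. Starting from the empty word and appending one letter at a time computes all the numbers $W_L(\xi)$, each of which has polynomial bit length. ∎

### 4.3 Partitions and Compositions

Let $g$ be a wide grouping. Its bodies mention no list. By the first five rows of the table in Section 4.1, each body evaluated at a part $X$ is a linear comparison in the entries of a vector
$$y(X)=\sum_e\chi(X(e),q(e)).$$
Here $\chi$ is a vector of boundedly many non-negative tame functions. Each of them is the multiplicity of a term, possibly multiplied by the indicator of a fixed singleton.

Each term operation changes its output by at most the sum of the absolute changes of its inputs, and the part variable occurs at most $s$ times in a body. Therefore
$$\|\chi(p,q)-\chi(0,q)\|_\infty\le sp, \tag{3}$$
however large the coordinates of $q$ are.

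A light entity $e$ has $\rho_g(e)\le w$. Define its *response* to be
$$\tau(e)=\bigl(\chi(p,q(e))-\chi(0,q(e))\bigr)_{p=0}^{w}.$$
By (3), responses range over a bounded set. We record the following statistics for $g$:

- the entries of the *baseline* $y(\emptyset)=\sum_e\chi(0,q(e))$;
- for each response $\tau$ and each $0\le a\le w$, the number of light entities with $\tau(e)=\tau$ and $\rho_g(e)=a$;
- the coordinates $v(e)=[v:\{e\}]$ of the local state of each $e\in H_g$.

For every $X\subseteq\rho_g$ we have
$$y(X)=y(\emptyset)+\sum_{e\in H_g}\bigl(\chi(X(e),q(e))-\chi(0,q(e))\bigr)+\sum_{e\notin H_g}\tau(e)_{X(e)}. \tag{4}$$

**Lemma 3 (Counting anonymous parts).** Fix a core with multiplicities at most $m$, and a truth assignment $\beta$ to the residual atoms of $g$. The number of groupings of $\rho_g$ into $k_g$ anonymous parts that realize $\beta$ is determined by the recorded statistics, and can be computed from them in polynomial time.

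*Proof.* For a set $J$ of residual atoms, let $E_J$ count the groupings in which all atoms of $J$ hold. The number in which exactly these atoms hold is $\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}E_{J'}$. It thus suffices to compute $E_J$.

Call $X\subseteq\rho_g$ *admissible* if it satisfies all bodies in $J$. For $M\subseteq\rho_g$, let $C_j(M)$ and $P_j(M)$ count the compositions and partitions of $M$ into $j$ admissible parts. Then $C_0(M)=P_0(M)=\mathbf 1[M=\emptyset]$, and for $j\ge1$,
$$C_j(M)=\sum_{\substack{X\text{ admissible}\\X\subseteq M}}C_{j-1}(M-X),\qquad jP_j(M)=\sum_{r=1}^{j}\ \sum_{\substack{X\text{ admissible}\\rX\subseteq M}}P_{j-r}(M-rX). \tag{5}$$
The first identity chooses the first part. In the second, $P_{j-r}(M-rX)$ counts the partitions that contain $X$ at least $r$ times. A partition is thus counted once for each of its $j$ parts, including repeated and empty parts.

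We now compress these recurrences. The *profile* of $M$ consists of its multiplicities on $H_g$ and the numbers
$$\nu(\tau,a)=|\{e\notin H_g:\tau(e)=\tau,\ M(e)=a\}|.$$
The *table* of a subbag $X\subseteq M$ consists of its multiplicities on $H_g$ and the numbers
$$\kappa(\tau,a,p)=|\{e\notin H_g:\tau(e)=\tau,\ M(e)=a,\ X(e)=p\}|,\qquad 0\le p\le a\le w.$$
A table is possible precisely when its heavy multiplicities do not exceed those of $M$ and $\sum_p\kappa(\tau,a,p)=\nu(\tau,a)$ for all $\tau$ and $a$. The number of subbags with that table is then
$$\prod_{\tau,a}\frac{\nu(\tau,a)!}{\prod_{p}\kappa(\tau,a,p)!}.$$

By (4), the table and the recorded statistics determine whether $X$ is admissible. The table and the profile of $M$ determine whether $rX\subseteq M$. They also determine the profile of $M-rX$, since the entities counted by $\kappa(\tau,a,p)$ move to the class $(\tau,a-rp)$.

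By induction on $j$, the values $C_j(M)$ and $P_j(M)$ depend only on the profile of $M$ and the recorded statistics, and (5) can be evaluated as a sum over tables. Profiles and tables have boundedly many entries, each at most $\max(|D|,m)$, so there are polynomially many of them. Also $j\le N$, and all values are at most $(m+1)^{|D|N}$. Finally, the profile of $\rho_g$ is among the recorded statistics, and $E_J$ is $C_{k_g}(\rho_g)$ or $P_{k_g}(\rho_g)$. ∎

### 4.4 Shared Symbols and Decoding

Let $\Psi$ be the vector of tame functions defining the statistics collected above: the mass, the statistics in the rewritten constraints, the numbers $n_{L,c}$, and the statistics recorded for wide groupings. Its length is bounded. We introduce one symbol for each entry and set
$$f_e(\mathbf x)=\sum_{\substack{q\in\Omega_e\\\|q\|_\infty\le m}}\frac{\mathbf x^{\Psi(q)}}{\prod_L q_{u_L}!},\qquad f=\prod_{e\in D}f_e=\sum_{\mathbf z}f_{\mathbf z}\,\mathbf x^{\mathbf z}, \tag{6}$$
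where $L$ ranges over all lists. This is a query of the form described in Section 2.3.

All terms in (6) are positive, so every exponent vector $\mathbf z$ occurring in $f$ is the vector of statistics of some core. Write $U_g(\mathbf z,\beta)$ for the count in Lemma 3. Set $\Phi(\mathbf z)=0$ if the mass entry of $\mathbf z$ exceeds $B$, and otherwise set
$$\Phi(\mathbf z)=\sum_{(\xi_L),\,(\beta_g)}\ \prod_L\Bigl(W_L(\xi_L)\prod_c n_{L,c}!\Bigr)\prod_{g\text{ wide}}U_g(\mathbf z,\beta_g). \tag{7}$$
The sum ranges over signatures $\xi_L$ with the letter counts $n_{L,c}$ given by $\mathbf z$, and over truth assignments $\beta_g$, for which all constraints hold. This condition is well defined, because $\mathbf z$, the $\xi_L$, and the $\beta_g$ determine every atom. The decoder returns $\sum_{\mathbf z}f_{\mathbf z}\Phi(\mathbf z)$.

**Example 1.** In P1, both relays have the colours "junior" and "senior". After duplicate and redundant symbols are dropped, $f=(1+x)^3(1+y)^4$. For $j=0,1,2,3$, the coefficients of $x^jy^{4-j}$ are $1,12,18,4$. The corresponding values of $\Phi$ are $24^2,24^2,12^2,0$, so the count is $10{,}080$.

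## 5 Count Preservation and Liftability

We first count solutions under a mass bound, and then show how to dispense with the bound.

### 5.1 Solutions of Bounded Mass

**Proposition 1 (Correctness of branch encoding).** For every branch, $Z_{\sigma,H}(B)=\sum_{\mathbf z}f_{\mathbf z}\Phi(\mathbf z)$. Moreover, $\#_{w,B}(\Pi)$ can be computed in time $(N+B)^{\alpha_0(s,w)}$ for a computable function $\alpha_0$.

*Proof.* By (1), every labelled solution of mass at most $B$ extends a core with multiplicities at most $m$. Fix a core with multiplicities at most $m$, and let $\mathbf z$ be its vector of statistics.

Lists and anonymous parts are not sources, so their values can be chosen independently. The signature of a list depends only on that list and the core. Because wide groupings are uncoupled, the residual atoms of $g$ depend only on its anonymous parts and the core. By Lemmas 2 and 3, the number of extensions of the core to labelled solutions of mass at most $B$ is therefore
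$$\Phi(\mathbf z)\prod_e\prod_L\frac1{u_L(e)!}.$$
Expanding (6) shows that $f_{\mathbf z}$ is the sum of the displayed product over all such cores with statistics $\mathbf z$. Summing over $\mathbf z$ proves the identity.

Each $f_e$ is obtained by testing $(m+1)^{|V|}$ vectors. Every partial product in (6) has boundedly many symbols and polynomial degree, and hence polynomially many monomials. Multiplying each $f_e$ by one factor $m!$ per list makes all coefficients integers of polynomial bit length. So $f$ can be computed in polynomial time. The sum (7) has polynomially many terms, each computable in polynomial time by Lemmas 2 and 3. Lemma 1 combines the polynomially many branches. ∎

### 5.2 Removing the Mass Bound

**Lemma 4 (Finiteness threshold).** There is a computable function $\alpha_1$ such that $B_0=N^{\alpha_1(s,w)}$ has the following property. Suppose that $\Pi$ has a solution of width at most $w$ and mass $\mu>B_0$. Then there is an integer $\delta$ with $1\le\delta\le B_0$ such that, for every integer $t\ge-1$, the program has a solution of width at most $w$ and mass $\mu+t\delta$.

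The proof is in Appendix A. It places the given solution in a system of linear inequalities with one block of variables per entity and per anonymous part. Only boundedly many block matrices occur, so averaging over similar blocks reduces the system to bounded dimension.

> **Algorithm 1.** Input: a program $\Pi$ and an integer $w\ge1$.
>
> 1. If a coupled grouping has more than $w$ parts, return $0$.
> 2. Compute the threshold $B_0$ of Lemma 4.
> 3. Compute $\#_{w,B_0}(\Pi)$ and $\#_{w,2B_0}(\Pi)$ by Proposition 1.
> 4. If the two numbers are equal, return their common value. Otherwise return $\infty$.

**Theorem 1 (Count preservation for all programs).** There is a computable function $\alpha$ with the following property. For every valid Cofola program $\Pi$ of unary size $N$ and shape size $s$, and every $w\ge1$, Algorithm 1 returns $\#_w(\Pi)\in\mathbb N\cup\{\infty\}$ within $N^{\alpha(s,w)}$ bit operations. In particular, it returns $\#(\Pi)$ when $w$ is at least the number of parts of every grouping.

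*Proof.* Step 1 is correct by Definition 1. Consider only solutions of width at most $w$. If none has mass above $B_0$, both numbers in step 3 equal $\#_w(\Pi)$.

Otherwise, let $\mu$ be the least mass above $B_0$ that occurs. Lemma 4 with $t\ge0$ gives $\#_w(\Pi)=\infty$. With $t=-1$ it gives a solution of mass $\mu-\delta$, which is at most $B_0$ by minimality. Hence $B_0<\mu\le2B_0$, the two numbers differ, and the algorithm returns $\infty$.

The time bound follows from Proposition 1 with $B\le2N^{\alpha_1(s,w)}$. The last claim holds because the width of a grouping never exceeds its number of parts. ∎

### 5.3 Liftable Families

**Corollary 1.** Fix $s$ and $w$. Consider programs of shape size at most $s$ in which each grouping either has at most $w$ parts, or is uncoupled and has a source of $h$-index at most $w$ in every solution. For these programs, $\#(\Pi)$ can be computed in time polynomial in the unary size $N$.

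*Proof.* Every solution has width at most $w$, so Theorem 1 applies. ∎

An uncoupled grouping may thus have arbitrarily many parts if its source is a set, has bounded multiplicities, or has boundedly many distinct entities. Mixtures such as the stock in P2 are also allowed. Programs without groupings need no condition beyond bounded shape size.

When every grouping is narrow and uncoupled, the exponent is linear in the number of parts.

**Proposition 2.** Suppose that no grouping is coupled, that each has at most $k$ parts for some $k\ge1$, and that every replacement choice has a size argument. Then $\#(\Pi)$ can be computed in time $N^{c(s)k}$ for a computable function $c$.

*Proof.* We may assume $k\le N$. Every solution has mass at most $N$, so we run the procedure of Proposition 1 with $w=k$ and $B=N$. There are no wide groupings, and there are at most $(k!)^s\le N^{sk}$ branches.

Each branch has $O(sk)$ collections and $O(sk)$ statistics from constraints. No positional query is duplicated by preprocessing, so the numbers of colours and counters depend on $s$ alone. All multiplicities, statistics, and counters are at most $N^2$ times a function of $s$. Hence the numbers of local states, monomials, and terms in (7) are all at most $N^{c'(s)k}$ for some computable $c'$, and so are the bit lengths of the numbers involved. ∎

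## 6 Limits of Liftability

This section shows that the restrictions in Corollary 1 cannot simply be dropped. It rests on three known results.

- Counting non-negative integer matrices with given unary row and column sums is $\#\mathrm P$-hard under Turing reductions, even when all column sums are equal [12, Corollary 1.2].
- Bin Packing asks whether $n$ items of positive integer sizes $a_1,\dots,a_n$ fit into $k$ bins of capacity $b$. With unary sizes, it is W[1]-hard with parameter $k$ [13].
- Under ETH, Bin Packing with a fixed number $k$ of bins cannot be solved in time $2^{o(n)}b^{o(k)}$ [14, Theorem 1.1].

**Theorem 2.** Computing $\#(\Pi)$ from the unary input is $\#\mathrm P$-hard under Turing reductions for programs of one fixed shape and unrestricted width. Furthermore, deciding whether $\#(\Pi)>0$ is W[1]-hard with parameter $k$, and under ETH has no algorithm with running time $F(k)N^{o(k)}$ for any function $F$, on each of the following classes:

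1. programs of a fixed shape with no list and one uncoupled partition into $k$ parts;
2. programs of a fixed shape whose only grouping is a coupled partition of a set into $k$ parts;
3. programs of shape size $O(k)$ with no lists or groupings.

None of these statements needs replacement choices.

*Proof.* Let `M` be an initialized bag whose multiplicities are the row sums. The program `G = compose(M, k)` with the constraint `|part| == b for part in G` counts the matrices with these row sums and $k$ columns of sum $b$. This proves the first claim.

For the rest, take a Bin Packing instance. We may assume $\sum_i a_i\le kb$, since otherwise the answer is negative.

*Class 1.* Add items of size $1$ until the total is $kb$, and let $t$ be the resulting number of items. Add $(k-1)t$ items of size $0$, and then increase every size by $1$. Let `M` have one entity per item, with the new size as its multiplicity. Consider

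```
G = partition(M, k)
|supp(part)| == t for part in G
|part| == b' for part in G
```

with $b'=b+t$. A packing gives a solution after we fill each bin with unit items and pad it to $t$ items with zero items. Conversely, in a solution the supports have total size $kt$, which is the number of entities. Each entity occurs in some part, so it occurs in exactly one. Every part therefore consists of $t$ whole items whose sizes before the increase sum to $b$.

*Class 2.* Let `M` have multiplicities $a_1,\dots,a_n$, and consider

```
T = tuple(M)
S = supp(M)
G = partition(S, k)
T.count(part) <= b for part in G
```

For every value of `T`, the count in the last line is the total size of the items in the part. So a solution exists exactly when a packing does.

*Class 3.* Let $M_0$ have multiplicities $a_1,\dots,a_n$. For $i=1,\dots,k$, declare $X_i=\texttt{choose}(M_{i-1})$ and $M_i=M_{i-1}-X_i$. Require that $|X_i|\le b$, that $X_i$ and $M_i$ be disjoint, and that $|M_k|=0$. Disjointness forces $X_i$ to take each remaining item entirely or not at all, so solutions are packings.

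In all three cases $N$ is polynomial in $n$, $b$, and $k$, which gives W[1]-hardness. For each fixed $k$, a running time of $F(k)N^{o(k)}$ would be of the form $2^{o(n)}b^{o(k)}$, contradicting ETH by [14]. ∎

Class 1 shows that the exponent in Theorem 1 must depend on $w$, and it matches Proposition 2. Class 2 shows that the $h$-index alone cannot control a coupled grouping, since its source has $h$-index at most $1$. Class 3 shows that the exponent must depend on $s$ even at width $0$.

## 7 Related Work

### 7.1 Counting Languages and Lifted Inference

The closest work is that of Wang et al. [1]. We take from it the language, its semantics, the division into a symbolic query and a decoder, and the use of local states with one polynomial factor per entity. Their factorization assigns symbols to each exchangeable class in a component of sets and bags. Formula (6) shares symbols among all entities and also covers lists and groupings. The earlier language CoLa [5] counts a single configuration by specialized lifted rules.

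Kuželka [4] recovers cardinality distributions from WFOMC and observes that they support non-multiplicative weight functions. Our decoder applies this idea to statistics of bags. Kuang et al. [2] and Tóth et al. [3] prove that two-variable WFOMC is hard with two linear orders, and liftable with one order and the successor relation of another. Theorem 1 is consistent with their hardness result, because each positional query in Cofola inspects only one list.

### 7.2 Enumeration and Integer Programming

Rewriting multiset constraints as sums of pointwise expressions appears in the decision procedures of Piskac and Kuncak [6]. Factorial weights, orbit counting, and the multiset recurrence in (5) are classical [9].

The profile compression in Lemma 3 follows the idea that Miller and Harrison [7] use to count matrices with bounded column sums. Onn [8] uses a related dynamic program to optimize vector partitions with bounded attributes. Inequality (3) is what makes this compression available when part-wise constraints refer to other chosen bags with unbounded multiplicities.

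Appendix A decomposes words into a short word and cycles, as in proofs of Parikh's theorem [10]. Its linear systems have the 4-block form studied by Hemmecke, Köppe, and Weismantel [11]. Our matrix entries belong to the input, so we prove the bound we need directly.

## 8 Conclusion

Every valid Cofola program can be counted exactly through order-free symbolic WFOMC queries, with no restriction on sequences and no static size bounds. For bounded shape size and width, the entire computation takes time polynomial in the unary size of the program, including the test for infinitely many solutions.

The result is theoretical. We have not implemented the algorithm, and the exponent $\alpha$ is large, especially through the threshold $B_0$. When a bound on the mass is known, Proposition 1 should be applied with that bound instead. The lower bounds concern particular shapes, so some programs of unbounded width remain tractable.

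Natural next steps are to classify the coupled groupings that stay tractable with many parts, and to determine the best dependence of the exponent on the $h$-index.

## Appendix A. Proof of the Finiteness Threshold

We first prove a statement about block-structured inequalities and then apply it to programs.

### A.1 Systems with Few Block Matrices

**Lemma 5.** Let $d\ge1$ and $\Delta\ge2$ be integers. Consider a system in variables $z,y_1,\dots,y_n\in\mathbb N^d$, with $n\le\Delta$, of the form
$$M_i\binom{z}{y_i}\ge c_i\quad(1\le i\le n),\qquad M_0z+\sum_{i=1}^nL_iy_i\ge c_0.$$
Suppose that each matrix has at most $d$ rows, that all entries and right-hand sides are integers of absolute value at most $\Delta$, and that at most $d$ distinct pairs $(M_i,L_i)$ occur. Put
$$p=d(1+d4^d),\qquad T_1=p!\,\Delta^{2p},\qquad\theta=p\Delta^2T_1,\qquad T=\Delta T_1(\Delta+\theta).$$
For every solution $x$ with $\|x\|_\infty>T$, there is a non-zero, non-negative integer vector $r$ with $\|r\|_\infty\le T$ such that $x+tr$ is a solution for every integer $t\ge-1$.

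*Proof.* Add the rows $y_i\ge0$ to block $i$, and add $z\ge0$ to the last group of rows, which we call the *linking rows*. Call a row *tight* if its slack at $x$ is less than $\theta$. Put two blocks in the same class if they have the same pair $(M_i,L_i)$ and the same set of tight rows. There are at most $d4^d$ classes.

Substitute one common vector for all the $y_i$ of a class, and keep one copy of the block rows of each class. This gives an integer matrix $\widehat M$ with at most $p$ columns and entries of absolute value at most $\Delta^2$. Its rows inherit tightness. Let
$$K=\{\hat r:\widehat M\hat r\ge0,\text{ with equality in all tight rows}\}.$$
This real cone lies in the non-negative orthant, so it is pointed.

Suppose that $K=\{0\}$. Let $\bar x$ consist of $z$ and the average of the $y_i$ in each class. Averaging leaves the values of the linking rows unchanged and averages the values of the block rows. So at $\bar x$ every row has value at least $-\Delta$, and every tight row has value at most $\Delta+\theta$. These inequalities define a polyhedron with recession cone $K$, which is therefore a polytope. By Cramer's rule, its vertices have coordinates at most $T_1(\Delta+\theta)$ in absolute value. Each $y_i$ is non-negative and hence at most $\Delta$ times its class average. Thus $\|x\|_\infty\le T$, a contradiction.

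So $K$ has an extreme ray. This ray is generated by an integer vector $\hat r$ whose entries are, up to sign, minors of $\widehat M$, and so $\|\hat r\|_\infty\le T_1$. Form $r$ by copying the class vectors of $\hat r$ to all blocks of their classes. Every row of the original system takes a value in $[0,\theta]$ at $r$, and the value is $0$ for tight rows. Adding a non-negative multiple of $r$ to $x$ therefore preserves all rows. Subtracting $r$ once also does, because every row that is not tight has slack at least $\theta$. ∎

### A.2 Proof of Lemma 4

Take a solution of width at most $w$, and order the parts of each partition arbitrarily. This gives a labelled solution in a branch $(\mathrm{id},H)$, which we call the *current* solution. We construct a linear system that it satisfies, and whose non-negative integer solutions all give labelled solutions of the same branch. An equation is written as two inequalities.

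The global vector $z$ has one variable for each statistic in $\Psi$. These include the mass, the letter counts $n_{L,c}$, the baselines, and the local states of heavy entities. The vector $z$ also contains the pair counters $t_{cc'}$ of each list and the cycle variables introduced below.

**Entities.** Each entity $e$ has a block $y_e\in\mathbb N^V$ for its local state. Consider the tame functions occurring in $\Psi$, in the responses, and in the relations defining $\Omega_e$. We require that $y_e$ lie in the same cell of this family as the current $q(e)$. All these functions are then affine in $y_e$.

We next impose the relations defining $\Omega_e$, which are now linear. Initialized multiplicities occur only on the right-hand side. For each wide grouping $g$ for which $e$ is light, we add equations fixing $\rho_g(e)$ and $\tau(e)$ to their current values. Linking equations set the statistics in $z$ equal to $\sum_e\Psi(y_e)$.

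**Lists.** Reading the current colour word of a list traces a walk through control states. After $\iota$ steps, the walk stays among the states whose first component is $\iota$. Let $S$ be the number of these states, which is bounded.

Suppose that this final portion of the walk has more than $S^2$ positions. Mark the first visit to each state in it. The marks split the portion into at most $S$ stretches, each starting at its only mark. Some stretch has at least $S+1$ positions, and two of its first $S+1$ positions, say $i<j$, carry the same state. Delete positions $i+1,\dots,j$. This removes a closed walk of length between $1$ and $S$, and it preserves the final state and the set of visited states.

Repeating this leaves a word $\gamma^0$ of length at most $\iota+S^2$. The deleted closed walks, viewed as a base state together with a word, come from a bounded set. Each is based at a state visited by $\gamma^0$. For every distinct deleted closed walk $C$, introduce a global variable $\lambda_C$, and let $\mathrm{inc}(C)$ be its total increment of the counters. Add the linking equations
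$$\bigl((n_{L,c})_c,\ (t_{cc'})_{c,c'}\bigr)=\mathrm{counters}(\gamma^0)+\sum_C\lambda_C\,\mathrm{inc}(C).$$
They hold for the current solution when $\lambda_C$ is the number of deleted copies of $C$. Conversely, take any non-negative integers $\lambda_C$. Inserting $\lambda_C$ copies of each $C$ at a visit to its base state gives a word with these counters and with the current final control state.

**Anonymous parts.** Each anonymous part $X_i$ of a wide grouping $g$ has a block $y_{g,i}\in\mathbb N^{H_g}$ for its heavy multiplicities. Its light multiplicities keep their current values and are not variables. Linking equations require $\sum_i y_{g,i}(e)=\rho_g(e)$ for $e\in H_g$, where the right side is a coordinate of $z$.

For each $e\in H_g$, we require that $(y_{g,i}(e),q(e))$ lie in its current cell for the functions $\chi(p,q)$ and $\chi(0,q)$. Here $q(e)$ is read from $z$. By (4), the vector $y(X_i)$ is then affine in $(z,y_{g,i})$. Its coefficients are bounded, and its constant term is at most a bounded multiple of $N$ in absolute value.

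Each body compares an integer linear form $\ell$ in $y(X_i)$ with a constant $a$. We add to the block whichever of $\ell\le a-1$, $\ell=a$, and $\ell\ge a+1$ currently holds.

**Remaining constraints.** Every other numerical comparison, including each instance of (2), is linear in $z$. We fix its current outcome in the same way by linking rows.

The current solution satisfies this system by construction. Conversely, take any non-negative integer solution of the system.

- Its entity blocks form a core of the branch, whose statistics are given by $z$.
- For each list we obtain a word with the letter counts of this core. By Lemma 2 it can be filled to a value of the list with the same signature.
- The anonymous parts of $g$ sum to $\rho_g$. At heavy entities this follows from the linking equations, and at light entities both sides are unchanged.
- Every numerical comparison, every final control state, and the truth value of every body at every anonymous part are unchanged.

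All atoms therefore keep their truth values. We obtain a solution of $\Pi$ of width at most $w$, whose mass is the mass coordinate of $z$.

It remains to check the hypotheses of Lemma 5. The dimension of $z$, the dimensions of the blocks, the number of rows per block, and the number of linking rows are bounded. The matrices of an entity block are determined by its cell and by the sets $H_g$ that contain the entity. The matrices of a part block are determined by its grouping, its cells, and the outcomes of its comparisons. All other dependence on the entity or part is in the right-hand sides, so boundedly many pairs of matrices occur. The number of blocks, the entries, and the right-hand sides are at most a bounded power of $N$.

After padding with variables fixed to zero, Lemma 5 applies with bounded $d$ and with $\Delta$ a bounded power of $N$. Both can be chosen as computable functions of $N$, $s$, and $w$ alone. Choose $\alpha_1$ so that $B_0=N^{\alpha_1(s,w)}\ge T$.

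If the current mass $\mu$ exceeds $B_0$, then the current solution $x$ of the system has $\|x\|_\infty>T$. Let $r$ be the vector supplied by Lemma 5, and let $\delta$ be its mass coordinate, so that $0\le\delta\le B_0$. The system has only finitely many solutions of any given mass: (1) bounds all multiplicities, hence all statistics and list lengths, and hence all $t_{cc'}$ and $\lambda_C$. The vectors $x+tr$ are pairwise distinct, so $\delta\ge1$. For $t\ge-1$ they give solutions of width at most $w$ and mass $\mu+t\delta$. ∎
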